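# A COMPLEXITY GAP BETWEEN FORWARD AND TWO-SIDED SEARCHES ALONG REGULARIZED NEWTON DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region, cubic-regularization, and quadratic-regularization methods move along solutions of shifted Newton systems. We call such a method *forward* if it solves these systems exactly, uses step lengths in $[0,2]$, and never follows a left-most eigenvector uphill. We prove that every forward method needs $\Omega(\varepsilon_g^{-3/2}+\varepsilon_{\rm H}^{-3})$ trial points in the worst case to find an approximate second-order stationary point, even if its parameters are chosen with complete knowledge of the objective. The examples have growing dimension, but they are coercive and each of their derivatives of order three or higher is bounded independently of the dimension. Allowing negative and long steps along the same directions changes the exponents. When the third derivative is Lipschitz continuous and the Hessian is bounded on the initial level set, a method of this kind needs $O(\varepsilon_g^{-4/3}+\varepsilon_{\rm H}^{-2})$ evaluations and linear systems. It uses no third derivatives and no smoothness constants, and its bound has no logarithmic or dimensional factor.

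**Key words.** Unconstrained minimization, quadratic regularization, line search, complexity, lower bounds.

**AMS subject classifications.** 90C30, 65K05, 49M15, 90C60, 68Q25.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth and possibly nonconvex, with gradient $g(x)$, Hessian $H(x)$, and left-most Hessian eigenvalue $\lambda_1(x)$. We are concerned with the effort that a minimization method needs to find a point such that

$$\|g(x)\|\le\varepsilon_g\quad\text{and}\quad\lambda_1(x)\ge-\varepsilon_{\rm H}.\tag{1}$$

The classical globalizations of Newton's method take their increments from the Levenberg-Marquardt path. This is the set of solutions of $(H(x)+\mu I)d=-g(x)$ with $\mu\ge0$ and $H(x)+\mu I$ positive semidefinite. Trust regions [9, 15], cubic regularization [7, 17], and quadratic regularization [4, 14] differ in how they select $\mu$ and accept a trial point. For Lipschitz continuous Hessians, Birgin and Martínez [4] showed that safeguarded shifts and a cubic descent test give the complexity $O(\varepsilon_g^{-3/2}+\varepsilon_{\rm H}^{-3})$. The exponent $3/2$ is optimal under that hypothesis [6, 8], but those lower bounds do not control the fourth derivative.

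Smoother functions can be handled faster. If the third derivative is Lipschitz continuous, third-order models give $O(\varepsilon_g^{-4/3})$ evaluations [3], and no algorithm has a better dimension-free bound [6]. Hinder [13] reached this exponent with cutting planes, at a polynomial cost in the dimension. He and Zhang [12] recently obtained $O(\varepsilon_g^{-4/3}+\varepsilon_{\rm H}^{-2})$, up to logarithmic factors, with a proximal-point method that uses only gradients and Hessians. In the convex case no new kind of step is needed: Doikov, Mishchenko, and Nesterov [10] showed that a suitable rule for $\mu$ already exploits third-order smoothness.

This suggests carrying the program of [4] one order further. Can some rule for the shift and some acceptance test, for example quartic descent, make the classical methods faster on smooth nonconvex functions? The final remarks of [4] raise a related issue, namely how a line search performed after the regularized step interacts with complexity. Such searches can preserve the exponent $3/2$ [18]. We show that the range of the search decides whether this exponent can be improved.

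First, no rule improves either exponent of [4] as long as the systems are solved exactly, the step lengths lie in $[0,2]$, and eigenvectors are given their usual downhill sign (Theorem 3.1). This remains true with arbitrary nonnegative diagonal shifts, nonmonotone acceptance, and complete knowledge of $f$. One infinitely differentiable function in each dimension defeats all these methods at once. The construction develops an observation in [4, §7.2], where diagonally shifted Newton steps are trapped in a subspace. That trap is escaped by treating the hard case. Ours is a cone, and the hard case never occurs at the points that the methods reach.

Second, the same directions give the complexity $O(\varepsilon_g^{-4/3}+\varepsilon_{\rm H}^{-2})$ for Lipschitz third derivatives and bounded Hessians, once negative and long steps are permitted (Theorem 6.1). The method adapts to unknown smoothness, from a Lipschitz Hessian to a Lipschitz third derivative, and solves at most one linear system per trial point. The exponents $4/3$ and $2$ are those of [12]. What is new in the upper bound is that they are attained by searches along the ordinary directions, without logarithmic factors or knowledge of the degree of smoothness.

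Several ingredients come from earlier work. Chains that reveal one coordinate per step are standard in lower bounds [1, 6]. Unequal steps on both sides of a point were used to neutralize a cubic term in [5, 13]. Bounding a third derivative by means of nearby semidefinite Hessians is an idea of Nesterov [16]. Its nonconvex counterpart, in which a violation of the bound produces descent, underlies [12].

Section 2 defines the class of methods, and section 3 contains the lower bounds. The two-sided method is stated in section 4 and analyzed in sections 5 and 6. Section 7 discusses the scope of the results.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and multilinear forms, and $\|u\|_B=(u^TBu)^{1/2}$. The vector $v(x)$ is a unit eigenvector associated with $\lambda_1(x)$, $e_1$ is the first coordinate vector, and $[a]_+=\max\{a,0\}$. For symmetric matrices, $\pm A\preceq B$ means that $B-A$ and $B+A$ are positive semidefinite.

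## 2. Model algorithm

The scheme below records all the trial points of a method, whether accepted or not. It says nothing about how its choices are made.

**Algorithm 2.1.** *Let $z^0\in\mathbb R^n$ be given, and set $k\leftarrow0$.*

**Step 1.** *Choose $z\in\{z^0,\dots,z^k\}$.*

**Step 2.** *Choose a diagonal matrix $D$ with nonnegative entries and a solution $d$ of*

$$(H(z)+D)d=-g(z).\tag{2}$$

*Either $H(z)+D$ must be positive definite, or $D$ must be a multiple of $I$ and $H(z)+D$ positive semidefinite.*

**Step 3.** *Choose $t\in\mathbb R$ and a vector $v$ that is zero or, if $\lambda_1(z)<0$, an eigenvector of any length associated with $\lambda_1(z)$. Set $z^{k+1}=z+td+v$ and $k\leftarrow k+1$, and go to Step 1.*

A run of Algorithm 2.1 is called *forward* if, at every iteration,

$$0\le t\le2\quad\text{and}\quad g(z)^Tv\le0.\tag{3}$$

The regularized model $g(z)^Ts+\frac12s^T(H(z)+D)s$ has the value $(t^2/2-t)\,d^T(H(z)+D)d$ at $s=td$. Thus (3) admits every step length for which this model predicts a decrease.

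Global minimizers of Euclidean trust-region and cubic-regularization subproblems solve (2) with $D=\mu I$, also in the hard case [15, 17]. Methods that use these minimizers are therefore forward. So are Algorithm 3.1–3.2 of [4], regularized Newton methods with backtracking such as [14], and backtracking along modified Cholesky directions [11]. An idealized method that minimizes $f$ over the entire Levenberg-Marquardt path is forward as well.

## 3. Families of problems on which forward methods are slow

We use two standard facts about square matrices with nonpositive off-diagonal entries [2].

- **(F1)** If the matrix is symmetric and irreducible, its smallest eigenvalue is simple and has an eigenvector with positive entries. If it is also positive definite, all entries of its inverse are positive.
- **(F2)** If all its column sums are positive, the matrix is nonsingular and its inverse has nonnegative entries.

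### 3.1. Coercive functions with uniformly bounded higher derivatives

Fix $n\ge2$ and let $\delta=n^{-1/3}$. With the conventions $x_0=\delta$ and $x_{n+1}=0$, define

$$P(x)=\sum_{i=1}^n\Big(2x_i^3-\frac\delta2x_i^2-x_{i-1}^2x_i\Big).$$

The gradient and the tridiagonal Hessian of $P$ are given by

$$g_i=6x_i^2-\delta x_i-x_{i-1}^2-2x_ix_{i+1},\qquad H_{ii}=12x_i-\delta-2x_{i+1},\qquad H_{i,i+1}=-2x_i.\tag{4}$$

Hence $[Hx]_i=12x_i^2-\delta x_i-4x_ix_{i+1}-2x_{i-1}^2$, where the last term is absent for $i=1$. This gives the identity on which the construction rests:

$$2g(x)=H(x)x-\delta x-2\delta^2e_1.\tag{5}$$

For $1\le m\le n$, let

$$K_m=\{x\in\mathbb R^n\mid x_i>0\text{ for }1\le i\le m,\ \ x_i=0\text{ for }i>m\}.$$

The first lemma shows that a forward step cannot leave the nonnegative orthant and activates at most one new coordinate.

**Lemma 3.1.** *Let $f=P$ and $x\in K_m$ with $m<n$. Then*

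$$\|g(x)\|\ge\delta^2/36\quad\text{and}\quad\lambda_1(x)<-\delta.\tag{6}$$

*Moreover, every point obtained from $z=x$ by Steps 2 and 3 of Algorithm 2.1, subject to (3), belongs to $K_m\cup K_{m+1}$.*

*Proof.* Since $x_0=\delta$ and $x_n=0$, there is a first index $i\ge1$ with $x_i<\delta/6$. For this index, (4) gives

$$g_i\le x_i(6x_i-\delta)-x_{i-1}^2\le-\delta^2/36.$$

By (4), $H=H(x)$ is block diagonal. Its leading block $H'$ has order $m+1$, is irreducible, and has nonpositive off-diagonal entries. The remaining block, if present, is $-\delta I$. Let $\lambda$ be the smallest eigenvalue of $H'$, and let $q$ be the positive eigenvector given by (F1). The last row of $H'q=\lambda q$ reads

$$-2x_mq_m-\delta q_{m+1}=\lambda q_{m+1}.$$

So $\lambda<-\delta$. It follows that $\lambda=\lambda_1(x)$ is a simple eigenvalue of $H$, and (6) holds.

Extend $q$ by zeros, so that $q\in K_{m+1}$. By (5),

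$$2g(x)^Tq=(\lambda-\delta)x^Tq-2\delta^2q_1<0.\tag{7}$$

This has two consequences. A vector $v$ allowed by (3) is a nonnegative multiple of $q$. Also, (2) has no solution for $D=-\lambda I$, so that $H+D$ must be positive definite in Step 2.

By (2) and (5),

$$(H+D)(x+2d)=Dx+\delta x+2\delta^2e_1.$$

The right-hand side belongs to $K_m$. Applying (F1) to the leading block of $H+D$, we obtain $x+2d\in K_{m+1}$. Finally,

$$x+td+v=\Big(1-\frac t2\Big)x+\frac t2(x+2d)+v.$$

This point equals $x$ if $t=0$ and $v=0$, and otherwise it belongs to $K_{m+1}$. ∎

The polynomial $P$ is unbounded below. We now modify it away from the orthant, with bounds that do not deteriorate as $n$ grows. Fix a $C^\infty$ function $\psi:\mathbb R\to[1/4,\infty)$ such that $\psi(u)=1/4$ for $u\le0$ and $\psi(u)=u$ for $u\ge1/2$. Define

$$w(x)=\Big(1+\sum_{i=1}^nx_i^4\Big)^{1/4},\qquad u(x)=\frac{P(x)+2}{w(x)^3},\qquad f_n(x)=w(x)^3\psi(u(x))-2.$$

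**Lemma 3.2.** *The function $f_n$ coincides with $P$ on an open set containing the nonnegative orthant, and $f_n\ge w^3/4-2$. For each $k\ge1$ there is a constant $c_k$, independent of $n$, such that*

$$\|\nabla^kf_n(x)\|\le c_k\,w(x)^{3-k}\quad\text{for all }x\in\mathbb R^n.\tag{8}$$

*Proof.* The lower bound follows from $\psi\ge1/4$. For $a,b\ge0$, we have $a^2b\le(2a^3+b^3)/3$ and $(a^3-\delta a^2)/2\ge-2\delta^3/27$. Since $n\delta^3=1$, every $x\ge0$ satisfies

$$P(x)\ge\sum_{i=1}^n\Big(x_i^3-\frac\delta2x_i^2\Big)-\frac23\delta^3\ge\frac12\sum_{i=1}^nx_i^3-1.$$

Subadditivity of $a\mapsto a^{3/4}$ gives $w(x)^3\le1+\sum_{i=1}^nx_i^3$ for $x\geq0$. Thus $u>1/2$ on the orthant, and $f_n=P$ on the open set where $u>1/2$.

To prove (8), say that a function $\varphi$ has *weight $a$* on a set if, for each $k\ge0$, $\|\nabla^k\varphi\|$ is bounded there by $w^{a-k}$ times a constant independent of $n$. By the Leibniz rule, weights add under multiplication. By the chain rule, a fixed smooth function on $\mathbb R$ composed with a function of weight zero has weight zero.

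The function $W=w^4$ satisfies $\|\nabla W\|=4(\sum x_i^6)^{1/2}\le4w^3$. For $k=2,3,4$, the tensor $\nabla^kW$ is diagonal and has norm at most $24w^{4-k}$. Higher derivatives vanish, so $W$ has weight $4$. For $k\geq1$, each term of $\nabla^k(W^{a/4})$ is a constant times $W^{a/4-m}$ times a product of $m$ derivatives of $W$ whose orders add up to $k$. Therefore $w^3$ and $w^{-3}$ have weights $3$ and $-3$.

Next, $\delta\|x\|\le\delta n^{1/4}(\sum x_i^4)^{1/4}\le w$. From (4) we obtain

$$\|\nabla P\|\le10w^2,\qquad\|\nabla^2P\|\le19w,\qquad\|\nabla^3P\|\le18,$$

and the higher derivatives of $P$ vanish. This proves (8) where $u>1/2$. Where $u<0$, we have $f_n=w^3/4-2$, and (8) holds too.

On the remaining set, $0\le P+2\le w^3/2$. There $P+2$ has weight $3$, the functions $u$ and $\psi(u)$ have weight zero, and $w^3\psi(u)$ has weight $3$. ∎

**Theorem 3.1.** *There exist constants $C_1,C_2,\dots$ such that, for every $n\ge2$, the function $f_n$ is coercive and infinitely differentiable, and the following statements hold with $z^0=n^{-1/3}e_1$.*

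*(a) $f_n(z^0)-\inf f_n\le2$.*

*(b) If $k\ge3$, then $\|\nabla^kf_n(x)\|\le C_k$ for all $x$. If $k\in\{1,2\}$, this bound holds whenever $f_n(x)\le f_n(z^0)$.*

*(c) Every forward run of Algorithm 2.1 on $f_n$ that starts at $z^0$ satisfies*

$$\|g(z^k)\|\ge\frac{n^{-2/3}}{36}\quad\text{and}\quad\lambda_1(z^k)<-n^{-1/3}\qquad\text{for }k=0,\dots,n-2.$$

*Proof.* We have $f_n(z^0)=\delta^3/2\le1/4$ and $f_n\ge w^3/4-2$. This gives coercivity, (a), and $w^3\le9$ on the initial level set. Since $w\ge1$, (b) follows from (8).

On the orthant, $f_n$ and $P$ have the same derivatives. Since $z^0\in K_1$, Lemma 3.1 shows by induction that $z^k\in K_1\cup\dots\cup K_{k+1}$ for $k\le n-1$. Then (c) follows from (6). ∎

### 3.2. A problem in which negative curvature is never seen

In the previous example, descent is available along the uphill eigenvector. The next one shows that the restriction on $t$ is an obstacle by itself. Let $E$ be the $n\times n$ matrix defined by $[Ex]_i=x_i-x_{i+1}$, with $x_{n+1}=0$, and let

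$$Q(x)=\frac{n^2}3\sum_{i=1}^n[Ex]_i^3-x_1.$$

This is a chain of the type used for convex lower bounds in [1, 16], with the absolute values removed.

**Theorem 3.2.** *Let $f=Q$, $n\ge2$, and $z^0=0$. Consider a run of Algorithm 2.1 in which $D$ is always a multiple of $I$ and $0\le t\le2$, with no condition on the sign of $v$. For $k=0,\dots,n-1$, the matrix $H(z^k)$ is positive semidefinite, $Q(z^k)\ge-2/3$, and $\|g(z^k)\|\ge n^{-1/2}$.*

*Proof.* Suppose that $Ex\ge0$ and that $x_i=0$ for $i>m$, where $0\le m<n$. Then $H(x)=E^T\Lambda E$ with $\Lambda=2n^2\operatorname{diag}(Ex)$, which is positive semidefinite. Since $x_1=\sum_i[Ex]_i$,

$$Q(x)=\sum_{i=1}^n\Big(\frac{n^2}3[Ex]_i^3-[Ex]_i\Big)\ge-\frac23.$$

Let $e$ be the vector of ones. As $[Ex]_n=0$, we have $H(x)e=0$ and $e^Tg(x)=-1$. Hence $\|g(x)\|\ge n^{-1/2}$, and (2) has no solution for $D=0$.

A step from $x$ therefore has $v=0$ and $D=\mu I$ with $\mu>0$. Since $2g(x)=H(x)x-2e_1$, the point $y=x+2d$ solves

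$$(H(x)+\mu I)y=\mu x+2e_1.$$

The rows of $H(x)$ with index greater than $m+1$ vanish, so $y_i=0$ for $i>m+1$. Multiplication by $E$ gives

$$(EE^T\Lambda+\mu I)Ey=\mu Ex+2e_1\ge0.$$

The matrix $EE^T$ has nonpositive off-diagonal entries and nonnegative column sums. Thus (F2) applies to $EE^T\Lambda+\mu I$, and $Ey\ge0$. The point $x+td$ lies on the segment from $x$ to $y$, and the result follows by induction. ∎

## 4. Implementable algorithm

We now drop the restrictions (3). The method keeps a radius $r$, which is halved whenever an attempt to obtain descent fails. As in [4], it also stops upon reaching a target value $f_{\min}$. The choice $\varepsilon_{\rm H}=\infty$ requests first-order stationarity only.

**Algorithm 4.1.** *Let $x^0$, $f_{\min}<f(x^0)$, $\varepsilon_g>0$, and $\varepsilon_{\rm H}\in(0,\infty]$ be given. Set $r\leftarrow1$ and $k\leftarrow0$.*

**Step 1.** *Call Algorithm 4.2 with $x=x^k$ and $r$.*

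**Step 2.** *If the call returns a point $z$, set $x^{k+1}=z$. If it fails, set $x^{k+1}=x^k$ and $r\leftarrow r/2$. Set $k\leftarrow k+1$ and go to Step 1.*

Algorithm 4.2 proceeds in *stages* $j=0,1,\dots$, with parameters

$$\tau=\min\Big\{\frac{\varepsilon_g}r,\frac{\varepsilon_{\rm H}}2\Big\},\quad\tau_j=4^j\tau,\quad\mu_j=16^{j+1}\tau,\quad\nu_j=\frac{r\sqrt{\tau_j}}4,\quad b_j=\min\{j+1,2\}.$$

To *try* a point $z$ at stage $j$ means to evaluate $f(z)$ and to return $z$ at once if

$$f(z)\le f(x)-\alpha\tau_jr^2,\qquad\text{where }\alpha=10^{-5}.\tag{9}$$

**Algorithm 4.2.** *Given $x$ and $r$, set $y^0=x$ and $j\leftarrow0$.*

**Step 1.** *If $y^j$ satisfies (1) or $f(y^j)\le f_{\min}$, stop both algorithms with output $y^j$.*

**Step 2.** *If $\lambda_1(y^j)<-b_j\tau$, try $y^j\pm r\,v(y^j)$, and fail if neither point is returned.*

**Step 3.** *Set $B_j=H(y^j)+\mu_jI$, solve $B_jd^j=-g(y^j)$, and define $\theta_j=\|d^j\|_{B_j}/\nu_j$ and $h^j=d^j/\theta_j$.*

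**Step 4.** *If $\theta_j>b_j8^{-j}/20$, try $y^j+h^j/40$ and $y^j-h^j/20$, and fail if neither point is returned.*

**Step 5.** *Try $y^j+h^j$ and $y^j-h^j$. Then, for each of these two points $z$ with $\lambda_1(z)<-\tau_j$, try $z\pm r\,v(z)$.*

**Step 6.** *Set $y^{j+1}=y^j+d^j$. If $f(y^{j+1})>f(x)$, fail. Otherwise, set $j\leftarrow j+1$ and go to Step 1.*

Every trial point has the form allowed by Algorithm 2.1. A stage uses at most one linear system, one gradient, three Hessians with their left-most eigenpairs, and seven new function values.

Step 5 is reached when the Newton step is short, and it looks far along that step in both senses. Either this produces descent, or it certifies that the Hessian varies little over the step. The shift then grows, so that successive steps can reduce the gradient in directions of large curvature while hardly moving in the others. The decrease required by (9) also grows with $j$. A call that succeeds late therefore pays for all its stages, which is why no logarithmic factor appears.

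## 5. Well-definiteness results

At Step 3 we have $\lambda_1(y^j)\ge-2\tau\ge-\varepsilon_{\rm H}$. Thus $g(y^j)\ne0$, since the algorithm did not stop at Step 1, and

$$B_j\succeq(1-\kappa_j)\mu_jI,\qquad\text{where }\kappa_j=16^{-j}/8.\tag{10}$$

So $d^j$ and $h^j$ are well defined. We have $\|h^j\|_{B_j}=\nu_j$, and (10) gives $\|h^j\|\le r/14$. Note also that $f(y^j)\le f(x)$ at the beginning of every stage.

The rest of this section shows that failure is impossible when $r$ is small. The following assumption covers several degrees of smoothness at once.

**Assumption A1.** *The function $f$ is twice continuously differentiable. There exist $L>0$ and $\beta\in[1,2]$ such that, for all $z,h\in\mathbb R^n$, some symmetric matrix $A$ satisfies*

$$\|H(z+th)-H(z)-tA\|\le L|t|\,\|h\|^\beta\quad\text{for all }t\in[-1,1].$$

A Lipschitz continuous Hessian gives $\beta=1$, with $A=0$. A third derivative that is Hölder continuous with exponent $\beta-1$ gives Assumption A1 with $A=\nabla^3f(z)[h]$. In particular, a Lipschitz continuous third derivative gives $\beta=2$.

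**Lemma 5.1.** *Suppose that Assumption A1 holds, $Lr^\beta\le\tau$, and $\|h\|\le r$. Then, for all $z$,*

$$\tfrac12f(z+h)+\tfrac12f(z-h)\le f(z)+\tfrac12h^TH(z)h+\tfrac\tau6\|h\|^2\tag{11}$$

*and*

$$\tfrac89f(z+h/2)+\tfrac19f(z-h)\le f(z)+\tfrac13\Big(g(z)^Th+\tfrac12h^TH(z)h\Big)+\tfrac\tau{27}\|h\|^2.\tag{12}$$

*If $\lambda_1(z)<-\tau_j$, then*

$$\min\{f(z+r\,v(z)),\,f(z-r\,v(z))\}\le f(z)-\tau_jr^2/3.\tag{13}$$

*Proof.* Integrating Assumption A1 twice, we obtain, for $|t|\le1$,

$$f(z+th)\le f(z)+t\,g(z)^Th+\frac{t^2}2h^TH(z)h+\frac{t^3}6h^TAh+\frac{|t|^3}6\tau\|h\|^2.$$

The term containing $A$ cancels in both weighted averages, which gives (11) and (12). Inequality (13) follows from (11) with $h=r\,v(z)$, since $\tau\le\tau_j$. ∎

The next lemma describes what is gained when Step 5 does not return a point.

**Lemma 5.2.** *Suppose that Assumption A1 holds, $Lr^\beta\le\tau$, and stage $j$ reaches Step 6. Then $f(y^{j+1})\le f(y^j)$ and*

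$$[-\lambda_1(y^{j+1})]_+\le[-\lambda_1(y^j)]_++3\theta_j\tau_j.\tag{14}$$

*If stage $j+1$ reaches Step 3, then*

$$8\theta_{j+1}\le(1+2\kappa_j+3\theta_j)\,\theta_j.\tag{15}$$

*Proof.* We omit the index $j$ from $y,d,h,B,\theta$ and write $H=H(y)$. By Step 4, $\theta\le1/10$.

Inequality (11) and $h^TBh=\nu_j^2$ give

$$f(y+h)+f(y-h)\le2f(x)+\nu_j^2.$$

Neither point satisfied (9), so both values exceed $f(x)-\nu_j^2$. Consequently,

$$f(y\pm h)\le f(x)+2\nu_j^2=f(x)+\tau_jr^2/8.\tag{16}$$

If one of these points had $\lambda_1<-\tau_j$, then Step 5 would have returned a point, by (13), (16), and $1/3-1/8>\alpha$. Hence $H(y\pm h)\succeq-\tau_jI$.

Let $A$ be the matrix of Assumption A1 for $y$ and $h$. Taking $t=\pm1$ there, we find that $\pm A\preceq H+2\tau_jI$. Since $d=\theta h$, a second application of the assumption gives

$$\pm\big(H(y+td)-H\big)\preceq t\theta\,(H+3\tau_jI)\preceq t\theta B\qquad\text{for }t\in[0,1].\tag{17}$$

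In particular, $H(y+d)\succeq(1-\theta)H-3\theta\tau_jI$, which proves (14). Integrating (17) twice and using $g(y)^Td=-\|d\|_B^2$, we also obtain

$$f(y+d)\le f(y)-\Big(\frac12-\frac\theta6\Big)\|d\|_B^2\le f(y).$$

For the last assertion, write

$$g(y+d)=-\mu_jd+Rd,\qquad\text{where }R=\int_0^1\big(H(y+td)-H\big)\,dt.$$

By (17), $\pm R\preceq\theta B/2$ and $B_{j+1}\succeq(1-\theta)B$. Therefore,

$$\|Rd\|_{B_{j+1}^{-1}}\le\frac{\theta}{2\sqrt{1-\theta}}\,\|d\|_B.$$

By (10) at stages $j$ and $j+1$, with $\mu_{j+1}=16\mu_j$ and $\kappa_{j+1}\le\kappa_j$,

$$\|\mu_jd\|_{B_{j+1}^{-1}}\le\frac{\mu_j\|d\|}{4\sqrt{(1-\kappa_j)\mu_j}}\le\frac{\|d\|_B}{4(1-\kappa_j)}.$$

Now $\|d\|_B=\theta\nu_j$ and $\|g(y+d)\|_{B_{j+1}^{-1}}=\theta_{j+1}\nu_{j+1}=2\theta_{j+1}\nu_j$. The triangle inequality yields

$$8\theta_{j+1}\le\Big(\frac1{1-\kappa_j}+\frac{2\theta}{\sqrt{1-\theta}}\Big)\theta.$$

This implies (15), because $\kappa_j\le1/8$ and $\theta\le1/10$. ∎

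**Lemma 5.3.** *Suppose that Assumption A1 holds. Algorithm 4.2 does not fail if*

$$r\le r_*:=\min\Big\{\Big(\frac{\varepsilon_g}L\Big)^{1/(\beta+1)},\ \Big(\frac{\varepsilon_{\rm H}}{2L}\Big)^{1/\beta}\Big\}.$$

*Proof.* The condition on $r$ is equivalent to $Lr^\beta\le\tau$. Lemma 5.2 excludes failure at Step 6.

Consider stage $0$. If the test of Step 2 holds, a point is returned by (13). If the test of Step 4 holds, then $g(x)^Th^0=-\theta_0\nu_0^2<-\nu_0^2/20$. Apply (12) with $h=h^0/20$. Since $\tau/27\le\mu_0/6$, the smaller of the two trial values is at most

$$f(x)+\frac13\Big(-\frac{\nu_0^2}{400}+\frac{\|h^0\|_{B_0}^2}{800}\Big)=f(x)-\frac{\tau r^2}{38400}.$$

So (9) holds, and a point is returned.

Now let $j\ge1$. All earlier stages reached Step 6. Thus $\lambda_1(y^0)\ge-\tau$, $\theta_0\le1/20$, and $\theta_i\le8^{-i}/10$ for $i<j$. By (14),

$$[-\lambda_1(y^j)]_+\le\tau+\frac{3\tau}{10}\sum_{i=0}^\infty2^{-i}<2\tau,$$

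so the test of Step 2 does not hold. By (15),

$$8^j\theta_j\le\theta_0\exp\Big(\sum_{i<j}(2\kappa_i+3\theta_i)\Big)\le\frac1{20}\exp\Big(\frac4{15}+\frac{12}{35}\Big)<\frac1{10},$$

so the test of Step 4 does not hold either. ∎

## 6. Complexity results

To bound the length of a single call, we use a bound on the Hessian, as in [4]. It enters the complexity only through an additive logarithmic term.

**Assumption A2.** *There exists $h_{\max}>0$ such that $\|H(y^j)\|\le h_{\max}$ at the beginning of every stage of every call.*

This holds if $H$ is bounded on the level set defined by $f(x^0)$.

**Lemma 6.1.** *Suppose that Assumption A2 holds. Every call to Algorithm 4.2 has at most*

$$J=2+\Big[\log_{16}\frac{h_{\max}}{\min\{\varepsilon_g,\varepsilon_{\rm H}/2\}}\Big]_+$$

*stages.*

*Proof.* Suppose that a stage with $16^j\tau\ge h_{\max}$ reaches Step 5. Then $\lambda_1(y^j)\ge-\varepsilon_{\rm H}$ and

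$$\|g(y^j)\|^2\le\|B_j\|\theta_j^2\nu_j^2\le2\mu_j\cdot\frac{64^{-j}}{100}\cdot\frac{4^j\tau r^2}{16}=\frac{\tau^2r^2}{50}\le\varepsilon_g^2.$$

The algorithm would then have stopped at Step 1. So the call ends no later than the first stage with $16^j\tau\ge h_{\max}$. Finally, $r\le1$ implies $\tau\ge\min\{\varepsilon_g,\varepsilon_{\rm H}/2\}$. ∎

**Theorem 6.1.** *Suppose that Assumptions A1 and A2 hold. Algorithm 4.1–4.2 stops at a point that satisfies (1) or has objective value at most $f_{\min}$. The total number of stages is at most*

$$\frac{f(x^0)-f_{\min}}\alpha\,M+\Big(3+\big[\log_2(1/r_*)\big]_+\Big)J,\tag{18}$$

*where*

$$M=\max\Big\{\frac1{\varepsilon_g},\ \frac2{\varepsilon_{\rm H}},\ 4L^{\frac1{\beta+1}}\varepsilon_g^{-\frac{\beta+2}{\beta+1}},\ 4L^{\frac2\beta}\Big(\frac2{\varepsilon_{\rm H}}\Big)^{\frac{\beta+2}\beta}\Big\}.$$

*If $f$ is bounded below, one may run the method with $f_{\min}=-\infty$ and replace $f_{\min}$ by $\inf f$ in (18).*

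*Proof.* By Lemma 5.3, at most $1+[\log_2(1/r_*)]_+$ calls fail, and every radius satisfies $r\ge\min\{1,r_*/2\}$. The function

$$\gamma(r)=\tau r^2=\min\{\varepsilon_gr,\ \varepsilon_{\rm H}r^2/2\}$$

is increasing, and $\gamma(r_*/2)\ge\gamma(r_*)/4\ge Lr_*^{\beta+2}/4$. Hence $\gamma(r)\ge1/M$ in every call.

A call that returns a point at stage $j$ has used $j+1$ stages. By (9), it reduces $f$ by at least

$$\alpha4^j\gamma(r)\ge\alpha(j+1)/M.$$

The calls that return a point with value greater than $f_{\min}$ therefore use at most $(f(x^0)-f_{\min})M/\alpha$ stages in total.

The remaining calls are the failed ones, at most one that returns a point with value at most $f_{\min}$, and the one that stops. Lemma 6.1 bounds each of them, which proves termination and (18). For the last assertion, the total reduction is at most $f(x^0)-\inf f$. ∎

The algorithm does not use $L$ or $\beta$, so (18) holds for every pair for which Assumption A1 is valid. As the tolerances tend to zero, the bound is $O(\varepsilon_g^{-3/2}+\varepsilon_{\rm H}^{-3})$ for $\beta=1$ and $O(\varepsilon_g^{-4/3}+\varepsilon_{\rm H}^{-2})$ for $\beta=2$. In both cases the exponent of $\varepsilon_g$ is the best possible in a dimension-free bound [6].

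We can now compare the two kinds of methods on one class of problems. Let $\mathcal F$ consist of all coercive $C^\infty$ functions, in all dimensions and with given initial points, that satisfy the bounds (a) and (b) of Theorem 3.1.

**Corollary 6.1.** *As $\varepsilon_g,\varepsilon_{\rm H}\to0$, the optimal worst-case number of trial points with which a forward method attains (1) on $\mathcal F$ is*

$$\Theta(\varepsilon_g^{-3/2}+\varepsilon_{\rm H}^{-3}).$$

*On the same class, Algorithm 4.1–4.2 attains (1) with*

$$O(\varepsilon_g^{-4/3}+\varepsilon_{\rm H}^{-2})$$

*trial points, evaluations, and linear systems. The constants do not depend on the dimension.*

*Proof.* For the lower bound, apply Theorem 3.1 with the largest $n$ such that $n^{-2/3}>36\varepsilon_g$ or $n^{-1/3}\ge\varepsilon_{\rm H}$.

The forward method of [4] matches it. By [4, Lemmas 4.4 and 5.1–5.3], that method uses $O(1)$ trial points per iteration on $\mathcal F$. Its increments satisfy $\|g(x^{k+1})\|\le\gamma_g\|s^k\|^2$ and $\lambda_1(x^k)\ge-\gamma_{\rm H}\|s^k\|$, with uniform constants. Hence $\lambda_1(x^{k+1})\ge-(\gamma_{\rm H}+C_3)\|s^k\|$. Cubic descent gives an increment with $\|s^k\|\le\rho$ within $O(\rho^{-3})$ iterations. It suffices to take $\rho=\min\{(\varepsilon_g/\gamma_g)^{1/2},\,\varepsilon_{\rm H}/(\gamma_{\rm H}+C_3)\}$.

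The last bound is Theorem 6.1 with $\beta=2$, $L=C_4/2$, and $h_{\max}=C_2$. ∎

**Remark 6.1.** The gap can be obtained by relaxing the range of $t$ alone. In Steps 2 and 5, replace each pair $z\pm r\,v(z)$ by $z+d/2$ and $z-d$, where $d$ minimizes $g(z)^Td+\frac12d^TH(z)d$ subject to $\|d\|\le r$. This $d$ lies on the Levenberg-Marquardt path. When $\lambda_1(z)<-\tau_j$, its model value is at most $-\tau_jr^2/2$. By (12), inequality (13) then holds for the new pair with $7/54$ in place of $1/3$. Since $7/54-1/8=1/216>\alpha$, the proofs are unchanged. This variant solves trust-region subproblems, but all its trial points have the form $z+td$ with $d$ on the path at $z$.

**Remark 6.2.** Conversely, with scalar shifts, relaxing only the sign of the eigenvector cannot give Theorem 6.1. Take $f=Q$, $x^0=0$, $f_{\min}=-1$, $\varepsilon_g=1/(2\sqrt n)$, and $\varepsilon_{\rm H}=\infty$. By Theorem 3.2, such methods need at least $n$ trial points. Assumption A1 holds with $\beta=2$ and $L=1$, so the proof of Theorem 6.1 shows that Algorithm 4.1 makes $O(n^{2/3})$ calls. Each call stays within distance $2$ of its initial point. We may therefore take $h_{\max}=O(n^3)$, and (18) gives $O(n^{2/3})$ stages.

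## 7. Final remarks

The bounds of Birgin and Martínez [4] are optimal among forward methods, even when every higher derivative is uniformly bounded. No updating rule for the shift and no descent condition can improve them. Forward methods are nevertheless suboptimal on such functions, because the same directions give better exponents when they are searched on both sides and beyond the range supported by the regularized model.

Theorem 3.1 concerns exact solutions of (2), in a dimension that grows as the tolerances decrease. It does not cover truncated Krylov solvers, random perturbations of the iterates, or momentum. Whether the gap persists in fixed dimension is left open.

The polynomial in Theorem 3.2 is unbounded below, and its third derivative grows with $n$. We have not determined the optimal complexity on $\mathcal F$ of methods that keep $t\in[0,2]$ but try both signs of the eigenvector. Finally, the constants of Algorithm 4.2 were chosen to shorten the proofs, and its practical performance has not been tested.
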